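# A One-Induction Proof of the Estimation Error Bound for Source Hypothesis Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai's method for zero-shot domain adaptation regresses the outputs of source hypotheses on domain attributes. Its main guarantee is an estimation error bound for the $\ell_p$ loss, which rests on McDiarmid's inequality, symmetrization and the contraction inequality. We replace these three results by a four-line inequality for one observation and a single induction. The proof is self-contained and gives smaller constants. The published bound is claimed for every $p\ge1$ and every function class, but it is false in that generality. For arbitrary classes it holds exactly when $p=1$. For convex classes, including the linear model, it holds exactly when $1\le p\le2$. We prove it in these cases, and we prove a version for all exponents and all classes in which one term receives a sharp correction.

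**Keywords:** Hypothesis transfer learning, Zero-shot domain adaptation, Rademacher complexity

## 1 Introduction

A predictor is sometimes needed in a domain where no data have been collected. Sakai [15] considered the case in which the data of earlier domains are inaccessible too, so that only their trained predictors and attribute vectors remain. The method of [15] fits a function of the attributes to the outputs of those predictors. Its main theorem [15, Theorem 2] bounds the estimation error by three terms: the error of the source predictors, a Rademacher complexity and a confidence term.

The published argument is short because it cites a uniform deviation bound from [13]. The usual proof of that bound has three stages. An induction over the sample gives McDiarmid's inequality. A second, "ghost" sample introduces random signs. Another induction over the sample removes the loss function.

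In this paper, we go directly from the empirical process to the Rademacher complexity, replacing one observation at a time inside an exponential moment. Table 1 compares the routes. Our only concentration tool is Hoeffding's lemma for a single variable, whose short proof we include.

**Table 1.** Ingredients of each proof once cited results are expanded. The textbook route is taken in its one-sided form.

| | This paper | Textbook route [2, 13] | Sakai [15] |
|---|---|---|---|
| Inductions over the sample | 1 | 2 | 2 |
| Ghost sample and sign swapping | – | ✓ | ✓ |
| McDiarmid's inequality | – | ✓ | ✓ |
| Rademacher complexity of the loss class | – | ✓ | ✓ |
| Union bound over two tails | – | – | ✓ |

The statement itself also needs attention. The proof in [15] applies the triangle inequality to $|y-y'|^p$, which is legitimate only for $p=1$. Section 6 shows that the theorem as printed is false for every $p>1$, so no proof can cover its whole stated range. We prove the printed inequality, with better constants, for $p=1$ with any class and for $1\le p\le2$ with any convex class. The latter case includes the squared loss with the linear model. In the remaining cases we prove the bound with a corrected first term, and we show that for general classes this term cannot be improved.

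## 2 Related Work

Rademacher bounds for Lipschitz losses [4] combine bounded differences [10] with symmetrization and contraction [8]. Expositions such as [2, 3, 13] treat concentration and symmetrization as separate stages. This route, with Meir and Zhang's elementary proof of contraction [11], is the simplest earlier one that we know. Its one-sided form would also give our constants in the two statistical terms. What we add to that part of the analysis is a shorter argument.

Our argument borrows several ideas. Writing two suprema as one supremum over pairs, and then dropping an absolute value by symmetry, is the device of Meir and Zhang [11]. Maurer [9] states it with an arbitrary offset function, as we do. Potentials that mix observed losses with random signs were used in online learning by Rakhlin et al. [14], and they are the closest precedent for our induction. Bounding an exponential moment one coordinate at a time goes back to Hoeffding [6] and Azuma [1]. Kanade et al. [7] also work with the exponential moment, but apply symmetrization, contraction and concentration in succession. We have not seen the three merged in the way given below.

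Learning from estimated responses has been analyzed by Xia and Wainwright [16], among others, using localized complexities. Our treatment of the source error uses a scalar inequality of Clarkson [5] and a comparison with a midpoint, a familiar way to exploit convexity of the class (see, e.g., [12]). We know of no earlier correction of the theorem in [15].

## 3 Problem Setting and Background

### 3.1 Problem Setting

The attribute vectors $\boldsymbol a_1,\dots,\boldsymbol a_T$ of the $T$ seen domains are drawn independently from a distribution $\eta$ on an attribute space $\mathcal A\subseteq\mathbb R^m$. A test input $\boldsymbol x'$ is fixed. Its true response in a domain with attributes $\boldsymbol a$ is $f(\boldsymbol a)$, and the $t$-th source hypothesis outputs $h_t:=\widehat h^{(t)}(\boldsymbol x')$. The numbers $h_t$ are arbitrary and may depend on the whole sample.

Let $p\ge1$ and $M>0$. Let $\mathcal G$ be a class of functions with $|g(\boldsymbol a)-f(\boldsymbol a)|\le M$ for all $g\in\mathcal G$ and $\boldsymbol a\in\mathcal A$. The risk, the model collaboration error and the source error are

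$$
R_{\mathrm U}(g):=\mathrm E\,|g(\boldsymbol a)-f(\boldsymbol a)|^p,\qquad
\widehat R_{\mathrm{MC}}(g):=\frac1T\sum_{t=1}^T|g(\boldsymbol a_t)-h_t|^p,\qquad
\xi:=\frac1T\sum_{t=1}^T|h_t-f(\boldsymbol a_t)|^p,
$$

where $\boldsymbol a\sim\eta$. Let $g^*$ minimize $R_{\mathrm U}$ over $\mathcal G$, and let $\widehat g$ minimize $\widehat R_{\mathrm{MC}}$ over $\mathcal G$. The Rademacher complexity is

$$
\mathfrak R_T(\mathcal G):=\mathrm E_{\boldsymbol a_1,\dots,\boldsymbol a_T}\,\mathrm E_{\boldsymbol\sigma}\sup_{g\in\mathcal G}\frac1T\sum_{t=1}^T\sigma_tg(\boldsymbol a_t),
$$

where the $\sigma_t$ are uniform signs, independent of each other and of the attributes. As in [15], we take the existence of the minimizers and the measurability of suprema for granted.

### 3.2 The Published Bound

Theorem 2 of [15] asserts that, with probability at least $1-\delta$,

$$
R_{\mathrm U}(\widehat g)-R_{\mathrm U}(g^*)\le2\xi+4pM^{p-1}\mathfrak R_T(\mathcal G)+2M^p\sqrt{\frac{\ln(2/\delta)}{2T}}. \tag{1}
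$$

Only $0<\delta<1$ needs to be considered.

## 4 Proposed Method

The estimation error is the sum of its empirical counterpart and a fluctuation. The empirical counterpart is bounded deterministically, using the optimality of $\widehat g$.

To bound the fluctuation, we strengthen the desired statement by allowing an arbitrary bounded *offset* $u(g)$ inside the supremum over $\mathcal G$. Whatever the other observations contribute can then be absorbed into $u$, so everything reduces to a single observation. One step of the induction replaces the centered loss of that observation by a signed prediction, at a fixed price in the exponent.

## 5 Theoretical Analysis

### 5.1 Notations and Assumptions

We may assume that $f=0$. Indeed, replacing each $g$ by $g-f$ and each $h_t$ by $h_t-f(\boldsymbol a_t)$ preserves both risks, $\xi$ and convexity of the class. It also preserves $\mathfrak R_T(\mathcal G)$, because $\sum_t\sigma_tf(\boldsymbol a_t)$ does not involve $g$ and has mean zero given the attributes.

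Put $B:=M^p$ and $L:=pM^{p-1}$. Every $g$ now takes values in $[-M,M]$, where $x\mapsto|x|^p$ is $L$-Lipschitz. Define

$$
d_g(\boldsymbol a):=|g(\boldsymbol a)|^p-|g^*(\boldsymbol a)|^p,\qquad
\bar d_g:=\mathrm E\,d_g(\boldsymbol a)=R_{\mathrm U}(g)-R_{\mathrm U}(g^*),\qquad
X_g(\boldsymbol a):=\bar d_g-d_g(\boldsymbol a).
$$

For all $g,g'\in\mathcal G$, we have pointwise

$$
|d_g|\le B,\qquad d_g-d_{g'}\le L\,|g-g'|. \tag{2}
$$

All suprema below are over $\mathcal G$.

Hoeffding's lemma [6] says that a random variable $Y$ with values in an interval of length $2B$ satisfies

$$
\ln\mathrm E\,e^{\lambda Y}\le\lambda\,\mathrm EY+\lambda^2B^2/2. \tag{3}
$$

To see this, note that at $\lambda=0$ the left side has value $0$ and derivative $\mathrm EY$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$. This is at most $B^2$, since $Y$ stays within $B$ of the midpoint of the interval.

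### 5.2 Results

We begin with one observation.

**Lemma 1.** *Let $\boldsymbol a\sim\eta$, and let $\sigma$ be an independent uniform sign. Every bounded $u\colon\mathcal G\to\mathbb R$ satisfies*

$$
\mathrm E\sup_g\big[u(g)+X_g(\boldsymbol a)\big]\le\mathrm E\sup_g\big[u(g)+2L\sigma g(\boldsymbol a)\big].
$$

*Proof.* Using in turn subadditivity of the supremum, $\sup\mathrm E\le\mathrm E\sup$, and (2),

$$
\begin{aligned}
2\,\mathrm E\sup_g\big[u(g)+X_g(\boldsymbol a)\big]
&\le\sup_g\big[u(g)+2\bar d_g\big]+\mathrm E\sup_{g'}\big[u(g')-2d_{g'}(\boldsymbol a)\big]\\
&\le\mathrm E\sup_{g,g'}\big[u(g)+u(g')+2d_g(\boldsymbol a)-2d_{g'}(\boldsymbol a)\big]\\
&\le\mathrm E\sup_{g,g'}\big[u(g)+u(g')+2L\,|g(\boldsymbol a)-g'(\boldsymbol a)|\big]\\
&=\mathrm E\sup_g\big[u(g)+2Lg(\boldsymbol a)\big]+\mathrm E\sup_{g'}\big[u(g')-2Lg'(\boldsymbol a)\big].
\end{aligned}
$$

In the last step, the absolute value is dropped because $g$ and $g'$ can be exchanged. The last line is twice the right side of the claim. □

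For $0\le n\le T$, write

$$
Z_n(g):=\sum_{t=1}^nX_g(\boldsymbol a_t),\qquad S_n(g):=2L\sum_{t=1}^n\sigma_tg(\boldsymbol a_t).
$$

**Lemma 2.** *For $\lambda>0$ and every bounded $u\colon\mathcal G\to\mathbb R$,*

$$
\ln\mathrm E\exp\Big(\lambda\sup_g\big[u(g)+Z_n(g)\big]\Big)\le\lambda\,\mathrm E\sup_g\big[u(g)+S_n(g)\big]+\frac{n\lambda^2B^2}{2}. \tag{4}
$$

*Proof.* We use induction on $n$. For $n=0$ the two sides are equal. For $n\ge1$ and a fixed point $\boldsymbol b\in\mathcal A$, set

$$
Y(\boldsymbol b):=\mathrm E\sup_g\big[u(g)+X_g(\boldsymbol b)+S_{n-1}(g)\big].
$$

Since $|d_g|\le B$, any two values of $Y$ differ by at most $2B$. Condition on $\boldsymbol a_n$ and apply the induction hypothesis with the offset $u(g)+X_g(\boldsymbol a_n)$. This bounds the left side of (4) by

$$
\ln\mathrm E\,e^{\lambda Y(\boldsymbol a_n)}+\frac{(n-1)\lambda^2B^2}{2}
\le\lambda\,\mathrm E\,Y(\boldsymbol a_n)+\frac{n\lambda^2B^2}{2},
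$$

where we used (3). Now condition on $(\boldsymbol a_t,\sigma_t)_{t<n}$ and apply Lemma 1 with the offset $u+S_{n-1}$. This gives $\mathrm E\,Y(\boldsymbol a_n)\le\mathrm E\sup_g[u(g)+S_n(g)]$. □

The estimation error bound follows.

**Theorem 3.** *Let $p\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$
R_{\mathrm U}(\widehat g)-R_{\mathrm U}(g^*)\le2pM^{p-1}\xi^{1/p}+2pM^{p-1}\mathfrak R_T(\mathcal G)+2M^p\sqrt{\frac{\ln(1/\delta)}{2T}}. \tag{5}
$$

*If $\mathcal G$ is convex and $p\le2$, the first term on the right may be replaced by $2\xi$. In particular, (1) holds for every class when $p=1$, and for every convex class when $1\le p\le2$.*

*Proof.* Let $\|v\|_p:=(\frac1T\sum_t|v_t|^p)^{1/p}$, and identify each function with its vector of values on the sample. With $h:=(h_1,\dots,h_T)$, we have $\xi=\|h\|_p^p$, and $\widehat g$ minimizes $\|g-h\|_p$. By the definition of $Z_T$,

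$$
R_{\mathrm U}(\widehat g)-R_{\mathrm U}(g^*)=D+\frac{Z_T(\widehat g)}{T},\qquad D:=\|\widehat g\|_p^p-\|g^*\|_p^p.
$$

*The fluctuation.* Take $s:=B\sqrt{2T\ln(1/\delta)}$ and $\lambda:=s/(TB^2)$. Markov's inequality and Lemma 2 with $u=0$ give

$$
\Pr\Big[\sup_gZ_T(g)>2LT\,\mathfrak R_T(\mathcal G)+s\Big]\le e^{-\lambda s+T\lambda^2B^2/2}=\delta.
$$

Dividing by $T$ yields the last two terms of (5).

*The term $D$ for any class.* By the triangle inequality for the norm and the optimality of $\widehat g$,

$$
\|\widehat g\|_p\le\|\widehat g-h\|_p+\|h\|_p\le\|g^*-h\|_p+\|h\|_p\le\|g^*\|_p+2\xi^{1/p}.
$$

Both $\|\widehat g\|_p$ and $\|g^*\|_p$ lie in $[0,M]$, where $x^p$ is increasing and $L$-Lipschitz. Hence $D\le2L\xi^{1/p}$, which proves (5).

*The term $D$ for a convex class and $p\le2$.* The map $z\mapsto z^{p/2}$ is concave and subadditive on $[0,\infty)$. This gives Clarkson's inequality

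$$
|x+y|^p+|x-y|^p\le2(x^2+y^2)^{p/2}\le2|x|^p+2|y|^p.
$$

Apply it coordinatewise to $\widehat g-h$ and $h$. Then compare $\widehat g$ with $(\widehat g+g^*)/2\in\mathcal G$, and finally use convexity of $\|\cdot\|_p^p$:

$$
\begin{aligned}
\|\widehat g\|_p^p+\|\widehat g-2h\|_p^p
&\le2\|\widehat g-h\|_p^p+2\xi\\
&\le2\Big\|\frac{g^*+(\widehat g-2h)}{2}\Big\|_p^p+2\xi\\
&\le\|g^*\|_p^p+\|\widehat g-2h\|_p^p+2\xi.
\end{aligned}
$$

Cancelling the common term leaves $D\le2\xi$. □

The invalid step in [15] is the claim that $\big|\widehat R_{\mathrm{MC}}(g)-\|g\|_p^p\big|\le\xi$ for all $g$ (Eqs. (5) and (6) there). Whenever that claim does hold, it gives $D\le2\xi$ at once, and our proof yields (1) whatever the value of $p$. Every instance in which the original argument is valid is therefore covered.

We next specialize to the linear model, the subject of [15, Corollary 3]. Here and in Section 6, $f$ is no longer normalized to zero.

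**Corollary 4.** *Suppose that $\|\boldsymbol a\|\le C_{\boldsymbol a}$ on $\mathcal A$ and that $\mathcal G=\{\boldsymbol a\mapsto\boldsymbol w^\top\boldsymbol a:\|\boldsymbol w\|\le C_{\boldsymbol w}\}$, where the norms are Euclidean. If $1\le p\le2$, then with probability at least $1-\delta$,*

$$
R_{\mathrm U}(\widehat g)-R_{\mathrm U}(g^*)\le2\xi+\frac{2pM^{p-1}C_{\boldsymbol a}C_{\boldsymbol w}+M^p\sqrt{2\ln(1/\delta)}}{\sqrt T}.
$$

*If $p>2$, the same holds with $2pM^{p-1}\xi^{1/p}$ in place of $2\xi$.*

*Proof.* The class is convex. By Jensen's inequality and the independence of the signs,

$$
\mathfrak R_T(\mathcal G)=\frac{C_{\boldsymbol w}}{T}\,\mathrm E\Big\|\sum_t\sigma_t\boldsymbol a_t\Big\|
\le\frac{C_{\boldsymbol w}}{T}\Big(\sum_t\mathrm E\|\boldsymbol a_t\|^2\Big)^{1/2}
\le\frac{C_{\boldsymbol a}C_{\boldsymbol w}}{\sqrt T}.
$$

Theorem 3 now applies. □

## 6 Counterexamples

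This section is not part of the proof. It shows that the conditions under which Theorem 3 retains the term $2\xi$ cannot be removed. In both examples $\mathfrak R_T(\mathcal G)\le T^{-1/2}$, so the last two terms of (1) vanish as $T\to\infty$ with $\delta$ fixed.

### 6.1 General Classes

**Proposition 5.** *For each $p>1$, there is an instance with two functions in which (1) fails with probability one for all large $T$.*

*Proof.* Fix $0<c<2$ and $0<\varepsilon<1/2$. Take any $\eta$, let $f=0$ and $h_t=\varepsilon$, and let $\mathcal G$ consist of the constants $1$ and $-(1-c\varepsilon)$. Then $M=1$, $\xi=\varepsilon^p$, and

$$
\mathfrak R_T(\mathcal G)\le\mathrm E\Big|\frac1T\sum_t\sigma_t\Big|\le T^{-1/2}.
$$

The two constants are at distances $1-\varepsilon$ and $1-(c-1)\varepsilon$ from $h_t$. The first distance is smaller, so $\widehat g=1$ on every sample, whereas $g^*=-(1-c\varepsilon)$. Thus

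$$
R_{\mathrm U}(\widehat g)-R_{\mathrm U}(g^*)=1-(1-c\varepsilon)^p. \tag{6}
$$

For $c=1$ this is at least $\varepsilon$. If $2\varepsilon^{p-1}<1$, it exceeds $2\varepsilon^p$, which is the limit of the right side of (1). □

For example, take $p=2$, $c=1$, $\varepsilon=0.1$, $\delta=1/2$ and $T=10^4$. The left side of (1) equals $0.19$, and the right side is below $0.12$.

The same family shows that the first term of (5) is sharp. As $\varepsilon\to0$, the quantity (6) equals $(cp+o(1))\,\xi^{1/p}$, and $c$ can be arbitrarily close to $2$. For general classes, therefore, the exponent $1/p$ cannot be raised and the factor $2p$ cannot be lowered.

The intermediate bound [15, Lemma 1] fails for $p>1$ even on convex classes. For $\mathcal G=\{1\}$ with the same $f$ and $h_t$, it would give $1-(1-\varepsilon)^p\le\varepsilon^p+O(T^{-1/2})$. The squared-loss case of (1) thus cannot be reached through that lemma.

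### 6.2 Linear Models

**Proposition 6.** *For each $p>2$, there is an instance of the linear model in which (1) fails with probability tending to one as $T\to\infty$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $2\varepsilon^{p-2}<1$. Let $\eta$ be uniform on $\mathcal A=[-1,1]$, and take

$$
f(a)=|a|,\qquad h_t=|a_t|+\varepsilon a_t,\qquad\mathcal G=\{a\mapsto wa:|w|\le1\},\qquad M=2.
$$

The risk of the slope $w$ is

$$
\rho(w)=\frac{|w-1|^p+|w+1|^p}{2(p+1)}.
$$

This function is even and strictly convex, so its unique minimizer is $0$. The model collaboration error of the slope $w$ is

$$
\alpha_T|w-\varepsilon-1|^p+\beta_T|w-\varepsilon+1|^p,
$$

where $\alpha_T$ and $\beta_T$ are the sums of $|a_t|^p/T$ over the positive and the negative $a_t$, respectively. By the law of large numbers, both tend to $1/(2(p+1))$ almost surely. On that event, the error converges to $\rho(w-\varepsilon)$ uniformly on $[-1,1]$, so the fitted slope tends to $\varepsilon$. By convexity of $z\mapsto z^{p/2}$, the estimation error tends to

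$$
\rho(\varepsilon)-\rho(0)\ge\frac{(1+\varepsilon^2)^{p/2}-1}{p+1}\ge\frac{\varepsilon^2}{p+1}.
$$

Since $\xi=\varepsilon^p(\alpha_T+\beta_T)$, the right side of (1) tends to the smaller number $2\varepsilon^p/(p+1)$. □

## 7 Conclusions

A one-observation inequality and one induction suffice for the estimation error bound of source hypothesis transfer. They give Sakai's inequality, with smaller constants, for the absolute loss over any class and for $1\le p\le2$ over convex classes. Neither range of exponents can be enlarged. For all exponents and all classes, the same proof gives the bound with the sharp source term $2pM^{p-1}\xi^{1/p}$.
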